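# On the Solution Sets of Optimal Control Problems Governed by the Obstacle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of global solutions of Tikhonov regularized optimal control problems for the obstacle problem, in dimension $d\le3$ and without control constraints. Christof and Wachsmuth have shown that this set is a singleton if the objective is convex and the obstacle is subharmonic. We prove that their theorem extends to no other obstacle. For every non-subharmonic $H^2$-obstacle and every Tikhonov parameter, the standard tracking problem has arbitrarily many global solutions for suitable polynomial desired states. If the obstacle is smooth with negative Laplacian on some open set, then smooth desired states produce, up to homeomorphism, every finite product of non-empty compact subsets of $\mathbb R$, including cubes of every dimension. For the same obstacles, smooth strongly convex objectives produce every non-empty compact subset of a Euclidean space. For $d=1$, uniformly concave obstacles and convex objectives, no other sets occur. We also construct smooth obstacles, arbitrarily close to zero, for which strongly convex objectives produce every non-empty compact metric space.

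**Keywords:** obstacle problem, optimal control, global optimality, nonuniqueness, subharmonic obstacle, free boundary

**MSC:** 35J86, 35R35, 49J40, 49K21

## 1 Introduction

The purpose of this paper is to determine how large the set of global solutions of the problem

$$
\begin{aligned}
\text{Minimize}\quad &J(y,u):=j(y)+\frac\alpha2\|u\|_{L^2}^2\\
\text{w.r.t.}\quad &(y,u)\in H_0^1(\Omega)\times L^2(\Omega)\\
\text{s.t.}\quad &y\in K,\quad \langle-\Delta y-u,v-y\rangle\ge0\quad\forall v\in K
\end{aligned}\tag{P}
$$

can be when $j$ is convex. Here, $K:=\{v\in H_0^1(\Omega)\mid v\ge\psi\}$, and the assumptions on the data are listed in Section 2. We write (T) for the special case of (P) with the tracking objective $j(y)=\frac12\|y-y_D\|_{L^2}^2$.

Since the solution map $S:u\mapsto y$ is nonlinear, convexity of $j$ does not make (P) a convex problem. [Mignot, 1976] proved that (T) is convex if $y_D\le\psi$. Conditions on the dual variables that ensure local or global optimality were derived in [Kunisch and Wachsmuth, 2012] and [Ahmad Ali et al., 2020]. They were refined in [Christof and Wachsmuth, 2021], henceforth cited as [CW]. That paper also contains a criterion on the obstacle alone: if $\Delta\psi\ge0$, then (P) is uniquely solvable for every convex $j$.

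In the opposite direction, [Pighin, 2023] constructed semilinear tracking problems on a ball with at least two global solutions. Using the theory of Chebyshev sets, [Christof and Hafemeyer, 2022] obtained at least two global solutions for every non-affine, weakly continuous control-to-state map, provided that a desired control may be chosen along with $y_D$. Their Remark 2.5 cites [CW] to show that this freedom is needed. In (T), a desired control amounts to a change of the obstacle. Their result thus leaves open what happens for a given $\psi$, and it does not describe the solution set.

In what follows, we address both questions for $d\le3$ and arbitrary $\alpha>0$. We show that the number of global solutions of (T) is either one for all $y_D$ or unbounded, and that the first case occurs exactly for subharmonic $\psi$. If $\psi$ is smooth and $\Delta\psi<0$ on some open set, then the solution set of (T) can even be a cube of any dimension. No symmetry of $\Omega$ or $\psi$ is involved. In these examples, no global solution is a strict local minimizer, so no sufficient condition for quadratic growth can hold at any of them. Our main results are Theorems 3.2, 6.3 and 6.4, Corollary 6.5, and Theorem 6.6.

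The paper is organized as follows.

Section 2 fixes the setting and recalls the facts from [CW] that we use.

Section 3 treats general $H^2$-obstacles. A bound on the number of solutions is shown to limit the number of terms needed to represent the convex envelope of the objective, and a multiscale construction rules out such a limit.

In Section 4, we build a curve of states with concentric free boundaries for a local problem, and prescribe the set on which the energy is minimal along this curve.

In Section 5, we prove that all global minimizers of the local problem lie on the curve. The argument needs no regularity of the free boundaries of competitors.

Section 6 assembles the counterexamples and proves a matching upper bound in one dimension.

## 2 Notation, Standing Assumptions and Known Results

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2$, and $v_\pm:=\max(0,\pm v)$. Functions in $H^2$ are identified with their continuous representatives. A cut-off function is a smooth, compactly supported function with values in $[0,1]$. For $d=1$, surface integrals refer to the counting measure.

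**Assumption 2.1 (Standing Assumptions).**

- $d\in\{1,2,3\}$, and $\Omega\subset\mathbb R^d$ is a bounded domain that is convex or of class $C^{1,1}$,
- $\alpha>0$, $\psi\in H^2(\Omega)$, and $K\neq\emptyset$,
- $j:H_0^1(\Omega)\to\mathbb R$ is of class $C^2$ and bounded from below.

This is the setting of [CW] without bounds on the control. We put $f:=-\Delta\psi$, $Y:=K\cap H^2(\Omega)$, and

$$u_y:=-\mathbb 1_{\{y>\psi\}}\Delta y+\mathbb 1_{\{y=\psi\}}\min(0,f),\qquad y\in Y.$$

The next theorem collects Theorems 2.2, 2.8 and 4.3, Lemma 3.1, and Corollaries 2.5 and 5.3 of [CW]. For the pointwise form of the cone $\mathcal T$, see [Bonnans and Shapiro, 2000, Section 6.4].

**Theorem 2.2 (Known Properties of (P)).**

(i) *For $u\in L^2(\Omega)$, the state $S(u)$ is the unique $y\in Y$ for which $\lambda:=-\Delta y-u$ is non-negative and vanishes a.e. in $\{y>\psi\}$. One has $\lambda=f-u$ a.e. in $\{y=\psi\}$. The map $S$ is Lipschitz continuous from $H^{-1}$ to $H_0^1$ and from $L^2$ to $L^\infty$.*

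(ii) *For $y\in Y$, the function $u_y$ is the unique control of least norm with state $y$.*

(iii) *(P) has a global solution. For every global solution $\bar u$ with state $\bar y$ and multiplier $\bar\lambda$, there are $\bar p\in H_0^1(\Omega)$ and $\bar\eta\in H^{-1}(\Omega)$ with*

$$-\Delta\bar p+\bar\eta=j'(\bar y),\qquad \bar p=-\alpha\bar u\in\mathcal T,\qquad \langle\bar\eta,z\rangle\ge0\quad\forall z\in\mathcal T,\tag{2.1}$$

*where $\mathcal T:=\{z\in H_0^1(\Omega)\mid z\ge0\text{ quasi-everywhere in }\{\bar y=\psi\},\ z\bar\lambda=0\text{ a.e.}\}$. In the case of (T), every $(u,y,\lambda)$ as in* (i) *satisfies*

$$J(y,u)-J(\bar y,\bar u)=(\bar p,\lambda)+\langle\bar\eta,y-\bar y\rangle+\frac12\|y-\bar y\|^2+\frac\alpha2\|u-\bar u\|^2.\tag{2.2}$$

(iv) *If $\Delta\psi\ge0$ a.e. and $j$ is convex, then (P) has exactly one global solution.*

By the *solution set*, we mean the set of globally optimal controls with the topology of $L^2(\Omega)$.

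**Lemma 2.3 (Compactness).** *The solution set is compact, and $S$ maps it homeomorphically onto the set $\mathcal M\subset L^2(\Omega)$ of optimal states.*

*Proof.* A sequence of optimal controls is bounded, so a subsequence converges weakly. Its states converge in $H_0^1(\Omega)$. Hence the limit is optimal and the norms of the controls converge, which gives strong convergence. Finally, $S$ is continuous, and it is injective on the solution set by Theorem 2.2(ii). ∎

We will also use that every cut-off function $\vartheta\in C_c^\infty(\Omega)$ yields a state

$$y_\vartheta:=\vartheta\psi+(1-\vartheta)S(0)\in Y.\tag{2.3}$$

## 3 Necessity of Subharmonicity

As in [CW, Corollary 4.5], we first eliminate the control. Define the measure $\nu:=\frac\alpha2f_+^2\,\mathrm dx$ and

$$G(y):=\frac12\|y\|^2+\frac\alpha2\|\Delta y\|^2+\nu(\{y>\psi\}),\qquad y\in Y.$$

Since $-\Delta y=f$ a.e. in $\{y=\psi\}$, the objective $J(y,u_y)$ of (T) equals $G(y)-(y_D,y)$ up to a constant. The optimal states therefore form the set

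$$\mathcal M(y_D)=\operatorname*{arg\,min}_{y\in Y}\ G(y)-(y_D,y).$$

The sublevel sets of $G$ are compact in $L^2(\Omega)$. Indeed, they are bounded in $H^2(\Omega)$, weak convergence in $H^2(\Omega)$ implies uniform convergence, and Fatou's lemma applies to the last term of $G$.

For $y\in Y$, let $\hat G(y)$ be the infimum of $\sum_k\theta_kG(y_k)$ over all finite convex combinations $y=\sum_k\theta_ky_k$ with $y_k\in Y$. The next lemma is a counting version of the classical link between unique nearest points and convexity, cf. [Klee, 1961; Christof and Hafemeyer, 2022].

**Lemma 3.1 (Short Optimal Decompositions).** *Let $X$ be a dense subspace of $L^2(\Omega)$, and suppose that $\mathcal M(g)$ has at most $N$ elements for every $g\in X$. Then, for every $y^*\in Y$, the infimum $\hat G(y^*)$ is attained by a convex combination with at most $N$ terms.*

*Proof.* The function $V(g):=\max_{y\in Y}\,((g,y)-G(y))$ is finite and convex. If $y_t\in\mathcal M(g+te)$, then $V(g+te)-V(g)\le t(e,y_t)$. As $t\searrow0$, the states $y_t$ stay in a sublevel set of $G$, and their accumulation points lie in $\mathcal M(g)$. Thus

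$$V'(g;e)\le\max_{y\in\mathcal M(g)}(e,y).$$

Choose increasing finite-dimensional subspaces $X_n\subset X$ with dense union, and let $P_n$ be the orthogonal projections onto them. Since $V(g)-(g,y^*)\ge-G(y^*)$, the function $V(g)-(g,y^*)+\frac1{2n}\|g\|^2$ has a minimizer $g_n$ on $X_n$. It satisfies

$$\max_{y\in\mathcal M(g_n)}(e,\,y-y^*+g_n/n)\ge0\qquad\forall e\in X_n.$$

By separation in $X_n$, there is a convex combination $z_n=\sum_{k=1}^N\theta_{n,k}y_{n,k}$ of elements of $\mathcal M(g_n)$ with $P_n(z_n-y^*)=-g_n/n$. The definitions of $V$ and $\hat G$ give $(g_n,y^*)-V(g_n)\le\hat G(y^*)$. Consequently,

$$0\le\sum_k\theta_{n,k}G(y_{n,k})=(g_n,z_n)-V(g_n)\le\hat G(y^*)-\frac1n\|g_n\|^2.\tag{3.1}$$

In particular, $g_n/n\to0$.

Pass to a subsequence with $\theta_{n,k}\to\theta_k$ for all $k$. If $\theta_k>0$, we may assume by (3.1) that $y_{n,k}\to y_k\in Y$ in $L^2(\Omega)$. If $\theta_k=0$, then $\|\theta_{n,k}y_{n,k}\|^2\le2\theta_{n,k}\hat G(y^*)\to0$. It follows that $y^*=\lim z_n=\sum_{\theta_k>0}\theta_ky_k$. This decomposition is optimal by (3.1) and lower semicontinuity. ∎

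We can now prove the converse of the uniqueness theorem of [CW].

**Theorem 3.2 (Characterization of Subharmonic Obstacles).** *Fix $\Omega$, $\alpha$ and $\psi$ as in Assumption 2.1, and let $X$ be a dense subspace of $L^2(\Omega)$, e.g., the space of polynomials. The following are equivalent:*

(i) *$\Delta\psi\ge0$ a.e. in $\Omega$.*

(ii) *(T) has exactly one global solution for every $y_D\in L^2(\Omega)$.*

(iii) *There is an $N\in\mathbb N$ such that (T) has at most $N$ global solutions for every $y_D\in X$.*

*Proof.* By Theorem 2.2(iv), only (iii) ⇒ (i) needs a proof. Assume that (iii) holds and that $\nu\ne0$. Since $\nu$ has no atoms, there are non-negative $\phi_1,\dots,\phi_{N+1}\in C_c^\infty(\Omega)$ with disjoint supports and $\int\phi_i\,\mathrm d\nu>0$. Take $\vartheta$ in (2.3) equal to one near these supports. For $t_i\in(0,1)$, consider

$$y^*:=y_\vartheta+\sum_{i=1}^{N+1}t_i\phi_i.$$

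Let $y^*=\sum_k\theta_ky_k$ be an optimal decomposition with at most $N$ terms, all with $\theta_k>0$. We show that each $t_i$ is comparable to one of the weights.

Fix $i$ and an open neighborhood $U$ of $\operatorname{supp}\phi_i$ in which $y^*-\psi=t_i\phi_i$. In $U$, we have $0\le\theta_k(y_k-\psi)\le t_i\phi_i$. Hence the functions $z_k:=\mathbb 1_U(y_k-\psi)$ lie in $H^2(\Omega)$, are supported in $\operatorname{supp}\phi_i$, and satisfy $\sum_k\theta_kz_k=t_i\phi_i$. For every non-negative $z\in H^2(\Omega)$ supported in $\operatorname{supp}\phi_i$,

$$G(y_k-z_k+z)=G(y_k-z_k)+(\psi,z)+\alpha(\Delta\psi,\Delta z)+G_0(z),$$

where $G_0(z):=\frac12\|z\|^2+\frac\alpha2\|\Delta z\|^2+\nu(\{z>0\})$.

A second decomposition of $y^*$ is given by the states $y_k-z_k$ and $y_k-z_k+\phi_i$ with the weights $\theta_k(1-t_i)$ and $\theta_kt_i$. When we compare the two decompositions, the linear terms cancel, and we obtain

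$$\sum_k\theta_kG_0(z_k)\le t_iG_0(\phi_i).$$

On the other hand, the embedding $H^2\hookrightarrow L^\infty$ and $\nu(\Omega)<\infty$ yield

$$\int z_k\,\mathrm d\nu\le\|z_k\|_{L^\infty}\,\nu(\{z_k>0\})\le C\min\big(G_0(z_k)^{1/2},G_0(z_k)^{3/2}\big).$$

Together, these estimates give

$$0<\int\phi_i\,\mathrm d\nu=\sum_k\frac{\theta_k}{t_i}\int z_k\,\mathrm d\nu\le C\sum_k\min\Big(\frac{\theta_k}{t_i},\frac{t_i}{\theta_k}\Big)^{1/2},$$

with $C$ independent of $t_1,\dots,t_{N+1}$. The sum has at most $N$ terms. There is thus an $L\ge1$, independent of the $t_i$, such that each interval $[t_i/L,Lt_i]$ contains a weight. For $t_i:=(2L^2)^{-i}$, these $N+1$ intervals are disjoint, which is a contradiction. ∎

## 4 A Local Problem and a Curve of Candidates

Theorem 3.2 says nothing about the shape of the solution set. To prescribe it, we study the problem that arises when (T) is rescaled around a point with $\Delta\psi<0$.

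In Sections 4 and 5, $B_s$ denotes the open ball of radius $s$ about the origin, and

$$B:=B_3,\qquad\Gamma_s:=\partial B_s,\qquad A_s:=B\setminus B_s,\qquad r:=|x|.$$

Norms refer to $B$. The data are a function $f\in C^\infty(\overline B)$ close to one, a small number $\mu>0$, and a function $g\in C_c^\infty(B)$ that we are free to choose. On $W:=\{w\in H^2(B)\mid w\ge0\}$, we define

$$u[w]:=\mathbb 1_{\{w>0\}}(f-\Delta w),\qquad E(w):=\frac12\|u[w]\|^2+\frac\mu2\|w\|^2-(g,w).$$

No boundary conditions are imposed in $W$. Since $\Delta w=0$ a.e. in $\{w=0\}$, we have

$$-\Delta w=u[w]-f+f\,\mathbb 1_{\{w=0\}}.\tag{4.1}$$

Thus every $w\in W_0:=W\cap H_0^1(B)$ solves the obstacle problem on $B$ with obstacle zero and right-hand side $u[w]-f$.

Fix a cut-off function $\zeta\in C_c^\infty((-2,2))$ with $\{\zeta=1\}=[-1,1]$. Until the end of Section 5, the constants $c,C>0$ depend only on $d$ and $\zeta$. For $\varepsilon\in(0,1/100)$, set

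$$\chi_0(\tau):=\frac{1-\zeta(\tau/\varepsilon)}{\tau^{d}}\Big(1+d\int_1^\tau\varsigma^{d-1}\zeta\Big(\frac{\varsigma-1}\varepsilon\Big)\mathrm d\varsigma\Big),\qquad b(\tau):=\chi_0'(\tau)+\frac d\tau\chi_0(\tau).$$

Then $\chi_0\ge0$, $\chi_0=0$ on $(0,\varepsilon]$, and

$$|\tau^d\chi_0(\tau)-1|\le C\varepsilon,\qquad b(\tau)=\frac d\tau\,\zeta\Big(\frac{\tau-1}\varepsilon\Big)\qquad\text{for }\tau\ge2\varepsilon.\tag{4.2}$$

With $I:=[1-\varepsilon,1+\varepsilon]$, we also have

$$\chi_0>1\text{ on }[2\varepsilon,1-\varepsilon),\qquad\chi_0=1\text{ on }I,\qquad\chi_0<1\text{ on }(1+\varepsilon,\infty).\tag{4.3}$$

Let $Z\subset\mathbb R$ be non-empty and compact. After an affine transformation, $Z\subset I$. Choose $0\le\varphi\in C_c^\infty((\frac12,\frac32))$ with $\{\varphi=0\}\cap I=Z$, and put

$$F(\tau):=\int_{\Gamma_\tau}f^2,\qquad\chi:=\big(\chi_0^2-2\mu\varphi'/F\big)^{1/2}.$$

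For $f$ near one and small $\mu$, the function $\chi$ is smooth and equals $\chi_0$ outside $\operatorname{supp}\varphi$. For $\tau\in[\varepsilon/2,2]$, let $H_\tau$ be the harmonic function in $B_\tau$ with boundary values $f$, and let $\xi_\tau$ solve

$$(\Delta^2+\mu)\xi_\tau=0\text{ in }B_\tau,\qquad\xi_\tau=0,\quad\partial_r\xi_\tau=-f\text{ on }\Gamma_\tau.\tag{4.4}$$

For $s\in[\frac12,2]$, we define on $\overline{B_s}$

$$w_s(x):=\int_{\max(r,\varepsilon)}^s\chi(\tau)\xi_\tau(x)\,\mathrm d\tau,\qquad u_s:=f-\Delta w_s,\qquad q_s:=u_s-(1-\chi(s))H_s,$$

and we extend $w_s$ and $u_s$ by zero. This integration over expanding domains is modelled on Hadamard's variational formula for the clamped plate, cf. [Hedenmalm et al., 2002]. Finally, set

$$g_*:=-\Delta u_2+\mu w_2\text{ in }B_2,\qquad g:=\vartheta g_*-\omega.\tag{4.5}$$

Here, $\vartheta\in C_c^\infty(B_2)$ is a cut-off function equal to one on $B_{3/2}$. The function $\omega\in C_c^\infty(B\setminus\overline{B_2})$ is radial and non-negative, with $\int\omega=|B_2|\,\|g_*\|_{L^\infty(B_2)}$.

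**Lemma 4.1 (Properties of the Curve).** *Fix $\varepsilon$ and $\varphi$, and let $(f,\mu)$ be sufficiently close to $(1,0)$ in $C^\infty(\overline B)\times[0,\infty)$. Then $g\in C_c^\infty(B)$, and the map $(s,x)\mapsto w_s(x)$ is smooth on $\{\frac12\le s\le2,\ r\le s\}$. For all $s\in[\frac12,\frac32]$, we have $w_s\in W_0$, $u[w_s]=u_s$, and*

$$-\Delta q_s=-\Delta u_s=g-\mu w_s\text{ in }B_s,\qquad q_s=0\text{ on }\Gamma_s.\tag{4.6}$$

*Moreover, the following estimates hold for these $s$:*

(a) $\|f-1\|_{C^1}\le\varepsilon$, $\ |H_s-1|\le\varepsilon$, *and* $|\chi(1)-1|\le\varepsilon$.

(b) *In $B_s$, one has* $w_s\ge c(s-r)^2$ *and* $-x\cdot\nabla w_s\ge\big(1-C(\varepsilon+|s-1|+s-r)\big)(s-r)$.

(c) $q_s\le\min\big(C\varepsilon,(d+C\varepsilon)(s-r)\big)$ *for* $2\varepsilon\le r\le s$.

(d) $\partial_rq_s\ge-b(s)-\varepsilon$ *on* $\Gamma_s$, *and* $g\le\operatorname{div}(b(r)x/r)+\varepsilon$ *in* $B$.

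(e) $\|u_s-u_1\|\le C(\varepsilon+|s-1|)$ *and* $\big|\int_{B_s}H_s(u_1-u_s)-|B_1|(1-s^d)\big|\le C\varepsilon$.

*Proof.* The function $z\mapsto\xi_\tau(\tau z)$ solves a Dirichlet problem for the coercive operator $\Delta^2+\mu\tau^4$ on the fixed ball $B_1$. By Schauder theory [Gazzola et al., 2010, Chapter 2], it is smooth on $[\varepsilon/2,2]\times\overline{B_1}$ and depends continuously on $(f,\mu)$ in every $C^k$-norm. The same applies to $H_\tau$. Since $\chi$ vanishes on $(0,\varepsilon]$, the smoothness claims follow.

Differentiating $w_s$ and using the boundary conditions in (4.4), we find

$$\nabla w_s=\int_{\max(r,\varepsilon)}^s\chi(\tau)\nabla\xi_\tau\,\mathrm d\tau,\qquad\Delta w_s=\int_{\max(r,\varepsilon)}^s\chi(\tau)\Delta\xi_\tau\,\mathrm d\tau+\chi(r)f.$$

Hence $w_s$, $\nabla w_s$ and $q_s$ vanish on $\Gamma_s$, and $w_s\in H^2(B)$. In $B_s$, the difference $w_2-w_s=\int_s^2\chi(\tau)\xi_\tau\,\mathrm d\tau$ is annihilated by $\Delta^2+\mu$. This proves (4.6).

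For the estimates, consider first $(f,\mu)=(1,0)$. Then $\chi=\chi_0$, $H_s=1$ and $\xi_\tau=(\tau^2-r^2)/(2\tau)$, so that

$$w_s=\int_r^s\chi_0(\tau)\frac{\tau^2-r^2}{2\tau}\,\mathrm d\tau,\qquad-x\cdot\nabla w_s=r^2\int_r^s\frac{\chi_0(\tau)}\tau\,\mathrm d\tau,$$

$$q_s=\int_r^sb(\tau)\,\mathrm d\tau,\qquad u_s=q_s+1-\chi_0(s),\qquad g_*=\operatorname{div}(b(r)x/r).$$

These formulas and (4.2) give (a)–(c). They also give (d) without the terms $\varepsilon$, because $g_*=0$ for $r\ge1+2\varepsilon$. Part (e) follows from three observations: $\partial_su_s=d\chi_0(s)/s$ in $B_s$, $\int_{B_s}u_s=|B_s|$, and $|u_s|\le C(\varepsilon+|s-1|)$ for $r\ge\frac12$.

As $(f,\mu)\to(1,0)$, the functions $w_s$, $u_s$, $q_s$, $H_s$ and $g_*$ converge to those above in every $C^k$-norm on their closed balls, uniformly in $s$. Since $w_s$, $\nabla w_s$ and $q_s$ vanish on $\Gamma_s$, their errors are $o(1)(s-r)^2$, $o(1)(s-r)$ and $o(1)(s-r)$, respectively. Thus (a)–(e) hold near $(1,0)$. By (b), $\{w_s>0\}=B_s$, which yields $w_s\in W_0$ and $u[w_s]=u_s$. ∎

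From now on, $(f,\mu)$ is as in Lemma 4.1, with $\mu>0$.

**Lemma 4.2 (Energy along the Curve).** *The set of minimizers of $s\mapsto E(w_s)$ on $[\frac12,\frac32]$ is $Z$.*

*Proof.* We have $\partial_sw_s=\chi(s)\xi_s$ in $B_s$ and $u_s=(1-\chi(s))f$ on $\Gamma_s$. Green's formula, (4.4) and (4.6) give

$$
\begin{aligned}
\frac{\mathrm d}{\mathrm ds}E(w_s)&=\frac12\int_{\Gamma_s}u_s^2+\chi(s)\int_{B_s}\big(-u_s\Delta\xi_s+(\mu w_s-g)\xi_s\big)\\
&=\int_{\Gamma_s}\Big(\frac12u_s^2+\chi(s)fu_s\Big)=\frac12\big(1-\chi(s)^2\big)F(s)\\
&=\frac12\big(1-\chi_0(s)^2\big)F(s)+\mu\varphi'(s).
\end{aligned}
$$

By (4.3), a primitive of the first summand is minimal exactly on $I$. The claim follows from $\varphi\ge0$ and $\{\varphi=0\}\cap I=Z\neq\emptyset$. ∎

## 5 Global Optimality in the Local Problem

We now exclude all competitors that do not lie on the curve. The term $\omega$ in (4.5) takes care of nonzero boundary values.

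**Lemma 5.1 (Reduction to Zero Boundary Values).** *The functional $E$ attains its minimum on $W$, and all minimizers belong to $W_0$.*

*Proof.* Let $w\in W$, $u:=u[w]$ and $\lambda:=f\mathbb 1_{\{w=0\}}$. Let $w^\circ\in W_0$ solve the obstacle problem with obstacle zero and right-hand side $u-f$, and let $\lambda^\circ$ be its multiplier. By (4.1), $z:=w-w^\circ$ satisfies $-\Delta z=\lambda-\lambda^\circ$.

In $\{z<0\}$, we have $\lambda^\circ=0$. Testing with $z_-\in H_0^1(B)$ therefore gives $z\ge0$. It follows that $\lambda^\circ=f-u=\lambda$ a.e. in $\{w=0\}$. Thus $\lambda\le\lambda^\circ$, and $z$ is subharmonic. Its spherical means are non-decreasing, so (4.5) implies

$$(g,z)\le\|g_*\|_{L^\infty(B_2)}\int_{B_2}z-\int\omega z\le0.$$

Since $u[w^\circ]=\mathbb 1_{\{w^\circ>0\}}u$, we obtain $E(w)-E(w^\circ)\ge\frac\mu2(\|w\|^2-\|w^\circ\|^2)$. This is positive unless $w=w^\circ$. On $W_0$, a minimizer exists by the compactness argument used for $G$ in Section 3. ∎

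For $w\in W_0$ and $s\in[\frac12,\frac32]$, we abbreviate

$$u:=u[w],\quad\lambda:=f\mathbb 1_{\{w=0\}},\quad\lambda_s:=f\mathbb 1_{A_s},\quad h:=u-u_s,\quad\delta:=w-w_s,\quad t:=\|h\|.$$

Then $-\Delta\delta=h+\lambda-\lambda_s$. Testing with $\delta$ gives $\|\nabla\delta\|^2+(\lambda,w_s)+(\lambda_s,w)=(h,\delta)$. Together with Theorem 2.2(i), applied on $B$ with obstacle zero, this shows

$$\|\delta\|_{L^\infty}+\|\nabla\delta\|\le Ct,\qquad\|\nabla\delta\|^2\le(h,\delta),\qquad\int_{A_s}w\le Ct^2.\tag{5.1}$$

The next lemma adapts the expansion (2.2) to base points that need not be stationary.

**Lemma 5.2 (Expansion of the Energy).** *For all $w\in W_0$ and $s\in[\frac12,\frac32]$,*

$$
\begin{aligned}
E(w)-E(w_s)\ge{}&\Big(\frac12-C\varepsilon\Big)t^2+(1-\chi(s))\int_{B_s}H_sh\\
&-\int_{B_s}q_s\lambda-\varepsilon\int_{\Gamma_s}w+\int_{A_s}b(r)\,\partial_rw.
\end{aligned}\tag{5.2}
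$$

*Proof.* Expanding the squares gives

$$E(w)-E(w_s)\ge\frac12t^2+(u_s,h)+(\mu w_s-g,\delta).$$

In $B_s$, we have $u_s=q_s+(1-\chi(s))H_s$ and $h=-\Delta\delta-\lambda$. Green's formula and (4.6) turn the last two terms into

$$(1-\chi(s))\int_{B_s}H_sh-\int_{B_s}q_s\lambda+\int_{\Gamma_s}w\,\partial_rq_s-\int_{A_s}gw.$$

It remains to use Lemma 4.1(d), the last estimate in (5.1), and the identity

$$-\int_{A_s}\operatorname{div}(b(r)x/r)\,w=b(s)\int_{\Gamma_s}w+\int_{A_s}b(r)\,\partial_rw.\qquad∎$$

The negative terms in (5.2) can be of the same order as $t^2$, so their constants matter. They will be controlled by

$$R:=\int_{B_s}(s-r)\lambda+\int_{\Gamma_s}w.$$

**Lemma 5.3 (Estimate at the Free Boundary).** *Suppose that $\int_{B_s}H_sh=0$ and that $\sigma:=\varepsilon+|s-1|+t\le c$, with $c$ sufficiently small. Then $\lambda$ vanishes where $s-r>C\sqrt t$, and*

$$R\le\Big(\frac1{2(d+2)}+C\sigma^{1/8}\Big)t^2.$$

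*Proof.* In $B_s\cap\{w=0\}$, Lemma 4.1(b) and (5.1) give $c(s-r)^2\le w_s=-\delta\le Ct$. This is the first claim.

For the second, we use the Rellich–Pohozaev identity, cf. [Rellich, 1940]: for $z\in H^2(B_a)\cap H_0^1(B_a)$,

$$-\int_{B_a}\Delta z\;x\cdot\nabla z=\Big(1-\frac d2\Big)\int_{B_a}|\nabla z|^2-\frac a2\int_{\Gamma_a}(\partial_rz)^2.$$

Let $v\in H^2(B_s)\cap H_0^1(B_s)$ solve $-\Delta v=h$, and extend it by zero. Put

$$Q(z):=\Big(1-\frac d2\Big)\|\nabla z\|^2-(h,x\cdot\nabla z).$$

Applying the identity to $v$ on $B_s$ and to $\delta$ on $B$, we obtain

$$Q(v)=\frac s2\int_{\Gamma_s}(\partial_rv)^2,\qquad Q(\delta)\ge(\lambda-\lambda_s,x\cdot\nabla\delta).\tag{5.3}$$

*Step 1: Comparison of $R$ and $Q(\delta)$.* Since $\lambda\nabla w=0$ and $\lambda_s\nabla w_s=0$ a.e.,

$$
\begin{aligned}
(\lambda-\lambda_s,x\cdot\nabla\delta)&=-\int_{B_s}\lambda\,x\cdot\nabla w_s-\int_{A_s}f\,x\cdot\nabla w\\
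&=-\int_{B_s}\lambda\,x\cdot\nabla w_s+s\int_{\Gamma_s}fw+\int_{A_s}\operatorname{div}(fx)\,w.
\end{aligned}
$$

The last integral is non-negative by Lemma 4.1(a). With Lemma 4.1(b) and the first claim, we conclude that

$$(1-C\sqrt\sigma)R\le Q(\delta)\le Ct^2.\tag{5.4}$$

In particular, $R\le Ct^2$.

*Step 2: Comparison of $\delta$ and $v$.* Integrating by parts in two ways gives

$$(\nabla\delta,\nabla v)=\|\nabla v\|^2+(\lambda,v),\qquad(\nabla\delta,\nabla v)=\int_{B_s}h\delta+\int_{\Gamma_s}w\,\partial_rv.$$

Combining both with $\|\nabla\delta\|^2\le(h,\delta)$ yields

$$\|\nabla(\delta-v)\|^2\le\int_{A_s}hw-\int_{\Gamma_s}w\,\partial_rv-(\lambda,v).$$

On $A_s$, we have $0\le w\le Ct$. Hence (5.1) and $R\le Ct^2$ imply $\int_{A_s}w^2+\int_{\Gamma_s}w^2\le Ct^3$. Since $\|\partial_rv\|_{L^2(\Gamma_s)}\le Ct$, the first two terms are at most $Ct^{5/2}$. By Hardy's inequality and the first claim,

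$$|(\lambda,v)|\le\|(s-r)\lambda\|_{L^2(B_s)}\Big\|\frac v{s-r}\Big\|_{L^2(B_s)}\le C(\sqrt t\,R)^{1/2}\,t\le Ct^{9/4}.$$

Thus $\|\nabla(\delta-v)\|\le Ct^{9/8}$, and

$$Q(\delta)\le Q(v)+Ct^{17/8}.\tag{5.5}$$

*Step 3: A spectral gap.* The following is the classical computation of the biharmonic Steklov spectrum of a ball, cf. [Gazzola et al., 2010, Chapter 3]. Choose homogeneous harmonic polynomials $P_l$ of degrees $k_l$ whose traces form an orthonormal basis of $L^2(\Gamma_s)$. They are orthogonal in $L^2(B_s)$, and

$$\int_{B_s}P_l^2=\frac s{d+2k_l},\qquad\int_{\Gamma_s}P_l\,\partial_rv=-\int_{B_s}P_lh.$$

Parseval's identity on $\Gamma_s$ and Bessel's inequality on $B_s$ give

$$\int_{\Gamma_s}(\partial_rv)^2\le\frac1{|\Gamma_s|}\Big(\int_{B_s}h\Big)^2+\frac s{d+2}\,t^2.$$

By our assumption, $|\int_{B_s}h|=|\int_{B_s}(1-H_s)h|\le C\varepsilon t$. The assertion now follows from (5.3)–(5.5). ∎

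**Theorem 5.4 (Minimizers of the Local Problem).** *Let $Z\subset\mathbb R$ be non-empty and compact. For every $(f,\mu)\in C^\infty(\overline B)\times(0,\infty)$ sufficiently close to $(1,0)$, there is a $g\in C_c^\infty(B)$ such that the set of minimizers of $E$ on $W$, with the $L^2$-topology, is homeomorphic to $Z$. This set is bounded in $H^2(B)$, and its elements are supported in $B_2$.*

*Proof.* We use the construction of Section 4, with an $\varepsilon$ that is small in terms of $d$ and $\zeta$ only. Let $w$ be a minimizer. By Lemma 5.1, $w\in W_0$.

*Step 1: A coarse estimate.* We apply (5.2) with $s=1$. By Lemma 4.1(c), the set $B_1\setminus B_{2\varepsilon}$ contributes at most $C\varepsilon$ to $\int q_1\lambda$. In $B_{2\varepsilon}\cap\{w=0\}$, we have $h=-u_1$ and hence $q_1\le|h|+C\varepsilon$. This set contributes at most $C\sqrt\varepsilon\,t+C\varepsilon$.

By (4.2), $\|b\|_{L^2(A_1)}\le C\sqrt\varepsilon$. Together with Lemma 4.1(a) and (5.1), this bounds the other three integral terms in (5.2) by $C\sqrt\varepsilon\,t$ in modulus. Therefore,

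$$0\ge E(w)-E(w_1)\ge\Big(\frac12-C\varepsilon\Big)t^2-C\sqrt\varepsilon\,t-C\varepsilon,$$

and so $\|u-u_1\|\le C\sqrt\varepsilon$.

*Step 2: Choice of the base point.* The function $s\mapsto\int_{B_s}H_s(u-u_s)$ is continuous on $[\frac12,\frac32]$. By Step 1 and Lemma 4.1(e), it differs from $|B_1|(1-s^d)$ by at most $C\sqrt\varepsilon$. It thus has a zero $s$ with $|s-1|\le C\sqrt\varepsilon$. We fix this $s$ and redefine $h$, $\delta$ and $t$ accordingly.

Lemma 4.1(e) gives $\sigma\le C\sqrt\varepsilon$, so Lemma 5.3 applies. In particular, $\lambda=0$ in $B_{2\varepsilon}$, and Lemma 4.1(c) yields

$$\int_{B_s}q_s\lambda\le(d+C\varepsilon)\int_{B_s}(s-r)\lambda.\tag{5.6}$$

*Step 3: The exterior term.* Let $m(\tau):=\tau^{1-d}\int_{\Gamma_\tau}w$. We have $\partial_rw\le0$ on $\Gamma_3$, because $w$ is non-negative and vanishes there. Moreover, $f\ge\frac12$ implies $-\Delta w\le(u-f)_+\le u^2/2$. Since $u=h$ in $A_s$, it follows for $\tau\ge s$ that

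$$\tau^{d-1}m'(\tau)=\int_{\Gamma_3}\partial_rw-\int_{A_\tau}\Delta w\le\frac12t^2.$$

Put $s':=\max(s,1+2\varepsilon)$. By (4.2), $0\le\tau^{d-1}b(\tau)\le d+C\varepsilon$ on $[s,s']$, and $b$ vanishes beyond $s'$. Using $m(s')\ge0$, we obtain

$$
\begin{aligned}
-\int_{A_s}b\,\partial_rw&\le(d+C\varepsilon)\int_s^{s'}(m')_-\le(d+C\varepsilon)\Big(m(s)+\int_s^{s'}(m')_+\Big)\\
&\le(d+C\sigma)\int_{\Gamma_s}w+C\sigma t^2.
\end{aligned}\tag{5.7}
$$

*Step 4: Conclusion.* Inserting (5.6) and (5.7) into (5.2) and applying Lemma 5.3, we arrive at

$$0\ge E(w)-E(w_s)\ge\Big(\frac12-C\sigma\Big)t^2-(d+C\sigma)R\ge\Big(\frac1{d+2}-C\varepsilon^{1/16}\Big)t^2.$$

For small $\varepsilon$, this forces $t=0$, and hence $w=w_s$. By Lemmas 5.1 and 4.2, the set of minimizers is exactly $\{w_s\mid s\in Z\}$. The map $s\mapsto w_s$ is continuous, and it is injective because $\{w_s>0\}=B_s$. The remaining claims follow from Lemma 4.1. ∎

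## 6 Counterexamples: Solution Sets with Prescribed Topology

We return to the domain $\Omega$ and to the notation $f=-\Delta\psi$.

### 6.1 Decoupling into Local Problems

Let $D\subset\Omega$ be open. We call $(y_D^0,\bar y)\in L^2(\Omega)\times Y$ a *background for $D$* if $\bar y=y_D^0=\psi$ in $D$ and if the objective $J^0$ of (T) with desired state $y_D^0$ satisfies

$$J^0(y,u_y)-J^0(\bar y,u_{\bar y})\ge\frac12\|y-\bar y\|^2+\frac\alpha2\|u_y-u_{\bar y}\|^2\qquad\forall y\in Y.\tag{6.1}$$

Consider finitely or countably many disjoint balls $D_i=x_i+\rho_iB\subset D$, numbers $a_i>0$, and non-empty compact sets $Z_i\subset\mathbb R$. Suppose that Theorem 5.4 applies to $Z_i$ and

$$f_i:=f(x_i+\rho_i\,\cdot)/a_i,\qquad\mu_i:=\rho_i^4/\alpha.$$

Denote the resulting function and functional by $g_i$ and $E_i$. Using extension by zero, define

$$\gamma_i:=\frac{\alpha a_i}{\rho_i^2}\,g_i\Big(\frac{\cdot-x_i}{\rho_i}\Big),\qquad\mathcal N_i:=\Big\{a_i\rho_i^2\,w\Big(\frac{\cdot-x_i}{\rho_i}\Big)\ \Big|\ w\in\operatorname*{arg\,min}_WE_i\Big\}.$$

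**Lemma 6.1 (Gluing).** *Let $(y_D^0,\bar y)$ be a background for $D$, and assume that*

$$\sum_i\Big(\|\gamma_i\|+\sup_{z\in\mathcal N_i}\|z\|_{H^2}\Big)<\infty.\tag{6.2}$$

*Then the solution set of (T) with $y_D:=y_D^0+\sum_i\gamma_i$ is homeomorphic to $\prod_iZ_i$.*

*Proof.* For $y\in Y$, put $\hat w_i:=(y-\psi)(x_i+\rho_i\,\cdot)/(a_i\rho_i^2)\in W$. Since $f>0$ in $D_i$, we have $u_{\bar y}=0$ there, and $u_y(x_i+\rho_i\,\cdot)=a_iu[\hat w_i]$. Rescaling (6.1) gives

$$J(y,u_y)-J(\bar y,u_{\bar y})\ge\sum_i\alpha a_i^2\rho_i^d\,E_i(\hat w_i)+\frac12\|y-\bar y\|_{L^2(\Omega\setminus\bigcup_iD_i)}^2.$$

Equality holds if $y=\bar y$ outside $\bigcup_iD_i$, because then $u_y=u_{\bar y}$ a.e. there, while $\bar y=y_D^0=\psi$ in each $D_i$.

By (6.2), every function $\bar y+\sum_iz_i$ with $z_i\in\mathcal N_i$ belongs to $Y$. These are exactly the states that minimize all terms on the right-hand side, so they form the set $\mathcal M$. Again by (6.2), the map $(z_i)\mapsto\bar y+\sum_iz_i$ is a continuous injection on the compact space $\prod_i\mathcal N_i$. Lemma 2.3 completes the proof. ∎

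A background can be obtained from the convex case $y_D\le\psi$ of [Mignot, 1976].

**Lemma 6.2 (Existence of a Background).** *Suppose that $\psi$ is of class $C^\infty$ with $\Delta\psi<0$ in a non-empty open set $O\subset\Omega$. Then some ball $D\subset O$ has a background for which $y_D^0$ is the sum of a constant and an element of $C_c^\infty(O)$.*

*Proof.* Let $\bar u$ be a global solution of (T) with the constant desired state $-L$, where $L\ge\|\psi\|_{L^\infty}$. Then (2.1) holds with $j'(\bar y)=\bar y+L\ge0$.

We first determine the signs of the dual variables. Since $\pm\bar p_-\in\mathcal T$, testing (2.1) with $\bar p_-$ gives $\bar p\ge0$, i.e., $\bar u\le0$. For $0\le z\in H_0^1(\Omega)$ and $k\in\mathbb N$, we have $\min(z,k\bar p)\in\mathcal T$, and therefore

$$\langle\bar\eta,z\rangle\ge\langle\bar\eta,(z-k\bar p)_+\rangle\ge\int_{\{z>k\bar p\}}\big(k|\nabla\bar p|^2-\nabla\bar p\cdot\nabla z\big)\ge-\frac{\|\nabla z\|^2}{4k}.$$

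Thus $\bar\eta\ge0$.

Next, we produce an open contact set. Choose concentric balls $U_1,U_2,U_3$ of radii $a,2a,3a$ with $\overline{U_3}\subset O$, so that $f\ge c_0>0$ in $U_3$. Put $\bar w:=\bar y-\psi$. Comparison with the states (2.3) shows that

$$\int_\Omega\bar w\le\int_\Omega(y_\vartheta-\psi)+\frac{C(\vartheta)}L.$$

The first term on the right can be made arbitrarily small. Hence $\bar w\to0$ in $L^1(\Omega)$ as $L\to\infty$. In $U_3$, we have

$$\Delta\bar w=(f-\bar u)\mathbb 1_{\{\bar w>0\}}\ge c_0\mathbb 1_{\{\bar w>0\}}.$$

By the mean value inequality, $\bar w\to0$ uniformly in $U_2$.

We now use the standard nondegeneracy argument, see [Caffarelli, 1998]. Suppose that $\bar w(x_0)>0$ for some $x_0\in U_1$. The maximum principle for $\bar w-c_0|x-x_0|^2/(2d)$ on $\{\bar w>0,\ |x-x_0|<a\}$ then gives $\sup_{U_2}\bar w\ge c_0a^2/(2d)$, which is impossible for large $L$. For such an $L$, we conclude that $\bar y=\psi$, $\bar u=\bar p=0$ and $\bar\eta=\psi+L$ in $U_1$.

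Finally, take a cut-off function $\vartheta\in C_c^\infty(U_1)$ equal to one on a ball $D$, and set $y_D^0:=-L+\vartheta(\psi+L)$. For $y\in Y$, we have $\pm(y-\bar y)_-\in\mathcal T$, so

$$\langle\bar\eta,y-\bar y\rangle=\langle\bar\eta,(y-\bar y)_+\rangle\ge\langle\bar\eta,\vartheta(y-\bar y)_+\rangle=(y_D^0+L,y-\bar y).$$

Replacing the desired state $-L$ by $y_D^0$ subtracts exactly the last expression from (2.2). Since $(\bar p,\lambda)\ge0$, this proves (6.1). ∎

### 6.2 Cubes, Cantor Sets and General Compact Spaces

**Theorem 6.3 (Solution Sets for a Given Obstacle).** *Fix $\Omega$, $\alpha$ and $\psi$ as in Assumption 2.1. Suppose that $\psi$ is of class $C^\infty$ with $\Delta\psi<0$ in a non-empty open set $O\subset\Omega$. For all non-empty compact sets $Z_1,\dots,Z_n\subset\mathbb R$, there is a $y_D\in C^\infty(\overline\Omega)$, constant outside a compact subset of $O$, such that the solution set of (T) is homeomorphic to $Z_1\times\dots\times Z_n$.*

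*Proof.* Take $D$ and its background from Lemma 6.2. Choose distinct points $x_1,\dots,x_n\in D$, and put $a_i:=f(x_i)$ and $\rho_i:=\rho$. As $\rho\searrow0$, the balls $D_i$ become disjoint subsets of $D$, and $(f_i,\mu_i)\to(1,0)$. Thus Lemma 6.1 applies for small $\rho$. ∎

If $\Delta\psi$ is allowed to degenerate, infinitely many factors are possible.

**Theorem 6.4 (A Hilbert Cube of Solutions).** *Fix $\Omega$ and $\alpha$ as in Assumption 2.1. There are $\psi\in H^2(\Omega)\cap H_0^1(\Omega)$ and $y_D$ with $\Delta\psi,\ y_D-\psi\in C_c^\infty(\Omega)$ such that the solution set of (T) is homeomorphic to $[0,1]^{\mathbb N}$. Both $\Delta\psi$ and $y_D-\psi$ can be chosen arbitrarily close to zero in $C^\infty(\overline\Omega)$.*

*Proof.* Choose balls $D_i=x_i+\rho_iB$, $i\in\mathbb N$, and cut-off functions $\vartheta_i$ with $\vartheta_i=1$ on $D_i$, whose supports are disjoint and lie in a fixed compact subset of $\Omega$. Take the radii so small that Theorem 5.4 applies to $Z_i=[0,1]$ and $(1,\mu_i)$. Define $\psi\in H_0^1(\Omega)$ by $-\Delta\psi=\sum_ia_i\vartheta_i$.

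Then $f_i=1$, so $g_i$ and $E_i$ do not depend on $a_i$. We may therefore choose the $a_i>0$ so small that (6.2) holds and that $\sum_ia_i\vartheta_i$ and $\sum_i\gamma_i$ converge in $C^\infty(\overline\Omega)$ to functions in a given neighborhood of zero. Since $u_\psi=0$, the pair $(\psi,\psi)$ is a background for $\Omega$. The claim follows from Lemma 6.1. ∎

With general convex objectives, every compact subset of these solution sets can be selected.

**Corollary 6.5 (Strongly Convex Objectives).** *Let $\Sigma$ be a non-empty compact metric space, and assume one of the following:*

(i) *$\psi$ is as in Theorem 6.3, and $\Sigma$ embeds into some $\mathbb R^n$.*

(ii) *$\psi$ is an obstacle from Theorem 6.4.*

*Then there is a non-negative $j\in C^\infty(L^2(\Omega))$ with $j''(y)(z,z)\ge\frac12\|z\|^2$ for all $y,z$ such that the solution set of (P) is homeomorphic to $\Sigma$.*

*Proof.* The space $\Sigma$ embeds into $[0,1]^n$ in case (i), and into $[0,1]^{\mathbb N}$ in any case. Hence there is a $y_D$ for which $\mathcal M(y_D)$ contains a homeomorphic copy $\Sigma'$ of $\Sigma$.

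Write $L^2(\Omega)\setminus\Sigma'$ as a countable union of open balls with centers $z_l$ and radii $r_l$. Let $\beta\in C^\infty(\mathbb R)$ be positive on $[0,1)$ and zero on $[1,\infty)$. For sufficiently small $c_l>0$, the function

$$\Phi(y):=\sum_lc_l\,\beta\big(\|y-z_l\|^2/r_l^2\big)$$

is smooth and non-negative, satisfies $\|\Phi''\|\le\frac12$, and vanishes exactly on $\Sigma'$. For $j(y):=\frac12\|y-y_D\|^2+\Phi(y)$, the set of optimal states is therefore $\Sigma'$. ∎

### 6.3 A Matching Upper Bound in One Dimension

By Lemma 2.3, case (ii) of Corollary 6.5 exhausts all possible solution sets. Our last result shows that the restriction on $\Sigma$ in case (i) cannot be removed.

**Theorem 6.6 (Classification for Uniformly Concave Obstacles).** *Let $d=1$ and $-\psi''\ge c_0>0$ a.e. in $\Omega$. For every convex $j$ as in Assumption 2.1, the solution set of (P) embeds into some $\mathbb R^n$. If $\psi$ is also of class $C^\infty$ on some open interval, then the solution sets for convex $j$ are, up to homeomorphism, exactly the non-empty compact subsets of Euclidean spaces.*

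*Proof.* By Corollary 6.5, only the first claim remains. Let $\bar u$ be a global solution. Testing (2.1) with $\bar p$ gives $\|\bar p'\|^2\le\langle j'(\bar y),\bar p\rangle$. By Lemma 2.3, $\|\bar u'\|$ is therefore bounded on the solution set. Since points have positive capacity, (2.1) also gives $\bar u\le0$ at every contact point.

Let $(x_1,x_2)$ be a component of $\{\bar y>\psi\}$ with $x_1,x_2\in\Omega$. The derivative of $\bar y-\psi$ vanishes at both ends, so

$$\int_{x_1}^{x_2}\bar u=\int_{x_1}^{x_2}f\ge c_0(x_2-x_1).$$

As $\bar u(x_1)\le0$, this implies $\int_{x_1}^{x_2}|\bar u'|\ge c_0$. Thus $\{\bar y>\psi\}$ has at most $N$ components, with $N$ independent of $\bar u$.

Fix a positive $\phi\in H_0^1(\Omega)$. By Theorem 2.2(i), the map

$$\bar u\mapsto\Big(\int_\Omega\bar\lambda\,\phi\,x^k\,\mathrm dx\Big)_{k=0}^{4N}$$

is continuous on the solution set. Suppose that $\bar u_1$ and $\bar u_2$ have the same image. By Theorem 2.2(ii), $\bar\lambda_i=f\mathbb 1_{\{\bar y_i=\psi\}}$, so $\bar\lambda_1-\bar\lambda_2$ changes sign at most $4N$ times. There is thus a nonzero polynomial $P$ of degree at most $4N$ with $P\,(\bar\lambda_1-\bar\lambda_2)\ge0$. The integral of this product against $\phi$ vanishes, and hence $\bar\lambda_1=\bar\lambda_2$.

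It follows that $S(\frac12(\bar u_1+\bar u_2))=\frac12(\bar y_1+\bar y_2)$. Convexity of $j$ and strict convexity of the Tikhonov term now force $\bar u_1=\bar u_2$. The map is therefore a continuous injection on a compact set, and thus an embedding. ∎

**Remark 6.7.**

- Under the assumptions of Theorem 6.3, the tracking problem can have exactly $N$ global solutions for any $N\geq1$, countably many, or a Cantor set of them.
- The optimal controls in Theorem 6.3 are uniformly bounded for each constructed $y_D$. This follows from Lemma 4.1 and from the bound $0\le\bar p\le(-\Delta)^{-1}(\bar y+L)$ in the proof of Lemma 6.2. The examples thus persist under sufficiently wide box constraints on the control.
- We do not know whether every non-subharmonic $H^2$-obstacle admits a desired state with infinitely many global solutions, or whether Theorem 6.6 has an analogue for $d\in\{2,3\}$.

## References

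Ahmad Ali, A., Deckelnick, K., and Hinze, M. (2020). Global minima for optimal control of the obstacle problem. *ESAIM Control Optim. Calc. Var.* 26, 64.

Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems.* Springer.

Caffarelli, L. A. (1998). The obstacle problem revisited. *J. Fourier Anal. Appl.* 4, 383–402.

Christof, C. and Hafemeyer, D. (2022). On the nonuniqueness and instability of solutions of tracking-type optimal control problems. *Math. Control Relat. Fields* 12. arXiv:2007.08250.

Christof, C. and Wachsmuth, G. (2021). On second-order optimality conditions for optimal control problems governed by the obstacle problem. *Optimization* 70. Cited as [CW], with the numbering of arXiv:1906.09065.

Gazzola, F., Grunau, H.-C., and Sweers, G. (2010). *Polyharmonic Boundary Value Problems.* Lecture Notes in Mathematics 1991. Springer.

Hedenmalm, H., Jakobsson, S., and Shimorin, S. (2002). A biharmonic maximum principle for hyperbolic surfaces. *J. Reine Angew. Math.* 550, 25–75.

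Klee, V. (1961). Convexity of Chebyshev sets. *Math. Ann.* 142, 292–304.

Kunisch, K. and Wachsmuth, D. (2012). Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities. *ESAIM Control Optim. Calc. Var.* 18, 520–547.

Mignot, F. (1976). Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* 22, 130–185.

Pighin, D. (2023). Nonuniqueness of minimizers for semilinear optimal control problems. *J. Eur. Math. Soc.* 25. arXiv:2002.04485.

Rellich, F. (1940). Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral. *Math. Z.* 46, 635–636.
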